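\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\begin{document}

\begin{center}
{\bf HOW SHARP IS MOGULSKII'S INEQUALITY\\
FOR THE NEYMAN-PEARSON STATISTIC\\
AND OTHER MONOTONE TESTS OF UNIFORMITY?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3cm}
\begin{quotation}
{\small{\bf Abstract.} Mogulskii's inequality bounds the size $\alpha_n$ of a test from below by means of an i.i.d.\ alternative. We ask how much is lost, as $n\to\infty$ and $\alpha_n\to0$, when the best alternative with power at least $1/2$ is used. For sums of arbitrary i.i.d.\ variables the resulting exponent is asymptotically at most $2.4554\ldots$ times the true one. For the Neyman-Pearson statistic the ratio can exceed $2$ along a subsequence, even if the local alternatives come from one function with all moments finite. For symmetric monotone tests the worst ratio tends to $2.4554\ldots$ if and only if $\log(1/\alpha_n)/(\log n\log\log n)\to\infty$. We also find the exact worst-case Kullback-Leibler cost of reaching power $\beta$: for monotone tests in the same range and all $\beta\in(0,1)$, and for sums when $0.95\leqslant\beta<1$.\\

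\noindent{\it Key words and phrases: testing for uniformity, Neyman-Pearson statistic, Mogulskii's inequality, moderate deviations, monotone test, branching process, Ehrhard's inequality.\\
MSC Subject Classification: 60F10, 62G10, 60E15.}}
\end{quotation}

\vspace{0.4cm}
\noindent{\bf 1. Introduction}\\

To calculate the Bahadur or the intermediate efficiency of a test one needs the logarithmic asymptotics of its size. The lower estimate is usually obtained by passing to an alternative under which rejection is likely, at a price given by the Kullback-Leibler distance $D(\cdot||\cdot)$. This paper is about the limits of that method.

Let $X_1,\ldots,X_n$ be a sample from $(0,1)$ and let the null distribution $P_0$ be uniform. Consider local alternatives with densities $1+\vartheta_na(t)$, where $0<\vartheta_n\to0$, $n\vartheta_n^2\to\infty$ and
$$\int_0^1a(t)dt=0,\qquad\int_0^1a^2(t)dt=1.\eqno(1)$$
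They lead to the Neyman-Pearson statistic
$$V_n=\frac1{\sqrt n\sigma_{0n}}\sum_{i=1}^n(\log(1+\vartheta_na(X_i))-e_{0n}),\eqno(2)$$
where $e_{0n}$ and $\sigma_{0n}^2$ are the null mean and variance of $\log(1+\vartheta_na(X_1))$. Inglot (2020) proved that $-\log P_0^n(V_n\geqslant\sqrt nx_n)\sim nx_n^2/2$ if $nx_n^2\to\infty$ and $\limsup x_n/\vartheta_n<1/3$. He also showed that this exponent is $o(nx_n^2)$ for some unbounded $a$ and some larger $x_n\to0$. In both cases his lower estimate comes from the inequality of Mogulskii (1996), which can be written as
$$P_0^n(C)\geqslant\frac{\exp\{MQ^n(C)-nD(Q||P_0)\}-1}{e^M-1},\qquad Q\ll P_0,\;M>0.\eqno(3)$$
It holds for every Borel set $C\subset(0,1)^n$, by Jensen's inequality.

The two distributions $Q$ used by Inglot are quite different. One is an exponential tilt, while the other adds a narrow bump near the pole of $a$. So it is natural to ask whether some $Q$ always gives the right exponent and, if not, how much can be lost. One has to require that the power $Q^n(C)$ is not small, as in all applications, since for $Q=P_0$ and $M\to0$ the inequality (3) becomes a tautology.

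For fixed, sufficiently regular sets of empirical measures nothing is lost, by Sanov's theorem (see Groeneboom et al., 1979). Chatterjee and Dembo (2016) and Eldan (2018) proved asymptotic optimality of product measures under low complexity assumptions. Two results closer to ours need no regularity. For convex sets of empirical measures Csisz\'ar (1984) found $Q$ in the set with $nD(Q||P_0)\leqslant-\log P_0^n(C)$, but this gives no control of $Q^n(C)$. Hahn and Klass (1997) determined the tail exponent of an arbitrary i.i.d.\ sum within a factor of $2$ by means of a truncated exponential bound. We know of no earlier result on the worst-case accuracy of (3).

We show that for sums (3) loses at most a universal factor in the exponent (Theorem 2), and that a loss really occurs for the statistic (2) (Theorem 3). For symmetric monotone tests we find the exact worst factor and the exact range of sizes in which it is valid (Theorem 1). The results are stated in Section 2 and proved in Section 3. Two elementary inequalities are left to the Appendix.

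Below, $D(Q)=D(Q||P_0)$, $E_0$ is the expectation under $P_0^n$, and $\Phi$ is the standard normal distribution function.\\

\noindent{\bf 2. Accuracy of Mogulskii's inequality}\\

Fix $\beta\in(0,1)$. For a critical region $C\subset(0,1)^n$ put
$$K_\beta(C)=\inf\{nD(Q):\;Q^n(C)\geqslant\beta\}.$$
Let $\exp\{-\Lambda_\beta(C)\}$ be the supremum of the right hand side of (3) over all $M>0$ and all $Q$ with $Q^n(C)\geqslant\beta$, where $\Lambda_\beta(C)=\infty$ if $K_\beta(C)=\infty$. Thus $K_\beta(C)$ is the least cost of reaching power $\beta$, and $\Lambda_\beta(C)$ is the best exponent which (3) can give.\\

{\bf Proposition 1.} {\it Let $R_\beta(C)=\inf\{nD(Q)/Q^n(C):\;Q^n(C)\geqslant\beta\}$. Then}
$$R_\beta(C)\leqslant\Lambda_\beta(C)\leqslant R_\beta(C)+\frac{\log2}{\beta}.$$

We call a Borel set $C$ {\it monotone} if it is invariant under permutations of coordinates and if $t\in C$ and $s\leqslant t$ coordinatewise imply $s\in C$. Examples are the critical regions of the one-sided Kolmogorov-Smirnov test, of its weighted versions, and of the test based on $V_n$ with nonincreasing $a$. Given $\ell_n\to\infty$, let $\mathcal M_n$ be the family of monotone regions with $P_0^n(C)\geqslant e^{-\ell_n}$. Define
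$$\kappa(\beta)=\frac1\beta\log\frac1{1-\beta},\qquad\gamma(\beta)=\min_{\beta\leqslant b<1}\frac{\kappa(b)}b.$$
In particular,
$$\gamma(1/2)=\min_{x>0}\frac{x}{(1-e^{-x})^2}=2.4554\ldots$$

{\bf Theorem 1.} {\it Suppose $\ell_n\to\infty$. Each of the relations
$$\lim_{n\to\infty}\frac1{\ell_n}\sup_{C\in\mathcal M_n}K_\beta(C)=\kappa(\beta)\quad\mbox{for a given }\beta\in(0,1),\eqno(4)$$
$$\lim_{n\to\infty}\frac1{\ell_n}\sup_{C\in\mathcal M_n}\Lambda_\beta(C)=\gamma(\beta)\quad\mbox{for a given }\beta\in[1/2,1)\eqno(5)$$
holds if and only if
$$\frac{\ell_n}{\log n\log\log n}\to\infty.\eqno(6)$$
If $\ell_n=o(\log n\log\log n)$, then the limits in (4) and (5) are infinite.}\\

So, in the range (6), every monotone test of size $\alpha_n$ has power at least $\beta$ at some alternative with $nD(Q)\leqslant(\kappa(\beta)+o(1))\log(1/\alpha_n)$, and the constant cannot be reduced. The number $\kappa(\beta)$ is the offspring mean of the Poisson branching process which survives with probability $\beta$.

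For sums no condition like (6) is needed. Let $\mathcal S_n$ consist of the members of $\mathcal M_n$ of the form $\{\sum_ih(X_i)\geqslant z\}$, where $h$ is any nonincreasing real function. Let $\nu(\beta)$ be the positive root of
$$e^\nu-\nu=\frac1{1-\beta}.$$

{\bf Theorem 2.} {\it Suppose $\ell_n\to\infty$.\\
(i)\quad For every $\beta\in(0,1)$
$$\limsup_{n\to\infty}\frac1{\ell_n}\sup_{C\in\mathcal S_n}K_\beta(C)\leqslant\kappa(\beta),\qquad\limsup_{n\to\infty}\frac1{\ell_n}\sup_{C\in\mathcal S_n}\Lambda_\beta(C)\leqslant\gamma(\beta);$$
(ii)\quad for every $\beta\in[0.95,1)$}
$$\lim_{n\to\infty}\frac1{\ell_n}\sup_{C\in\mathcal S_n}K_\beta(C)=\nu(\beta),\qquad\lim_{n\to\infty}\frac1{\ell_n}\sup_{C\in\mathcal S_n}\Lambda_\beta(C)=\frac{\nu(\beta)}\beta.$$

Sums are thus only slightly better than general monotone statistics. For instance, $\nu(0.95)\approx3.142$ while $\kappa(0.95)\approx3.153$.

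Every distribution on the line is the image of $P_0$ under a nonincreasing $h$, and taking images does not increase the Kullback-Leibler distance. Hence part (i) has the following consequence.\\

{\bf Corollary.} {\it For each $n$ let $Y_{n1},\ldots,Y_{nn}$ be arbitrary i.i.d.\ real random variables and suppose $0<\alpha_n=Pr(\sum_iY_{ni}\geqslant z_n)\to0$. Then, for large $n$, Mogulskii's inequality with a suitable $M$ and a suitable alternative of power at least $1/2$ gives a lower bound not smaller than $\alpha_n^{2.46}$.}\\

The extremal functions $h$ in Theorem 2 depend on $n$. The next theorem shows that a loss occurs also for one fixed function $a$, in the range of moderate deviations.\\

{\bf Theorem 3.} {\it Suppose $0<\vartheta_n\to0$ and $n\vartheta_n^2\to\infty$, and put $x_n=\vartheta_n^{1/8}$. There is a nonincreasing function $a$, bounded from below, satisfying (1) and belonging to $L_q(0,1)$ for all $q<\infty$, such that for $C_n=\{V_n\geqslant\sqrt nx_n\}$}
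$$\limsup_{n\to\infty}\frac{\Lambda_{1/2}(C_n)}{-\log P_0^n(C_n)}>2.$$

{\bf Remark.} We do not determine the exact constants for sums when $\beta<0.95$. For $\beta=1/2$ we only prove that the worst loss is greater than $2$ and at most $2.4554\ldots$\\

\noindent{\bf 3. Proofs}\\

\noindent{\bf Proof of Proposition 1.} Put $K=nD(Q)$ and $b=Q^n(C)\geqslant\beta$. The right hand side of (3) is positive only for $M>K/b$, and then
$$e^{Mb-K}-1\leqslant e^{M-K/b}-1\leqslant e^{-K/b}(e^M-1).$$
For $M=(K+\log2)/b$ it is at least $e^{-M}$.\hfill$\Box$\\

In particular, $\Lambda_\beta(C)\leqslant K_b(C)/b+1/\beta$ for $b\geqslant\beta$. Therefore all upper estimates need to be proved only for $K_\beta$.

We now give three lemmas used in more than one proof. The first one says what it costs to increase a density by a bounded factor.\\

{\bf Lemma 1.} {\it Let $R\ll P_0$ have the distribution function $F$. Let $W$ have a density $\psi\leqslant\mu$ on $(0,1)$, where $\mu>1$, and let $Q$ be the distribution of $F^{-1}(W)$. Then}
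$$D(Q)\leqslant\mu D(R)+\frac\mu{\mu-1}\int_0^1(\psi-1)^2.$$

{\bf Proof.} We may assume $D(R)<\infty$. Since $dQ/dR=\psi\circ F\leqslant\mu$, the measure $Q'=(\mu R-Q)/(\mu-1)$ is a probability. From $Q+(\mu-1)Q'=\mu R$ we get
$$D(Q)+(\mu-1)D(Q')=\mu D(R)+D(Q||R)+(\mu-1)D(Q'||R).$$
The last two distances do not exceed the corresponding chi-square distances, which are $\int(\psi-1)^2$ and $(\mu-1)^{-2}\int(\psi-1)^2$.\hfill$\Box$\\

By {\it weights} we mean numbers $c_1>\ldots>c_k>0$ with sum $1$. Given weights and $\ell_n\to\infty$, put
$$\tau_0=0,\qquad\tau_j=\frac2ne^{-c_j\ell_n},\qquad T_j=(\tau_{j-1},\tau_j],\qquad j=1,\ldots,k,\eqno(7)$$
and let $\xi_j$ be the number of observations in $T_j$. Since $\tau_{j-1}/\tau_j\to0$ and $n\tau_k\to0$,
$$P_0^n(\xi_1=\ldots=\xi_k=1)=(2^k+o(1))e^{-\ell_n}.\eqno(8)$$
For $Q$ with density $g$ write $D_S(Q)=\int_S(g\log g-g+1)$. The integrand is nonnegative and $D_{(0,1)}(Q)=D(Q)$. The inequality $g\log g-g\geqslant\lambda g-e^\lambda$ gives
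$$D_S(Q)\geqslant\lambda Q(S)-e^\lambda P_0(S).\eqno(9)$$
From now on $N_1,N_2,\ldots$ are independent Poisson variables with means $\mu_1,\mu_2,\ldots\geqslant0$.\\

{\bf Lemma 2.} {\it If $nD(Q_n)=O(\ell_n)$ along a subsequence, then there are $\mu_1,\ldots,\mu_k$ and a further subsequence along which $(\xi_1,\ldots,\xi_k)$ converges under $Q_n^n$ to $(N_1,\ldots,N_k)$ in total variation and}
$$nD_{(0,1/n]}(Q_n)\geqslant\Big(\sum_jc_j\mu_j+o(1)\Big)\ell_n.$$

{\bf Proof.} By (9), $nD_{T_j}(Q_n)\geqslant c_j\ell_n\,nQ_n(T_j)-2$. So $nQ_n(T_j)$ is bounded and we may assume that it converges to some $\mu_j$. The Poisson limit theorem completes the proof.\hfill$\Box$\\

Define
$$\Pi_k(\mu_1,\ldots,\mu_k)=Pr(N_1+\ldots+N_j\geqslant j\mbox{ for all }j\leqslant k),\qquad\pi_k(\mu)=\Pi_k(\mu,\ldots,\mu).$$
As $k\to\infty$, $\pi_k(\mu)$ decreases to the survival probability $\pi(\mu)$ of the branching process with Poisson offspring of mean $\mu$. The function $\pi$ is continuous and vanishes on $[0,1]$. For $\mu>1$ it is the positive root of $1-\pi=e^{-\mu\pi}$, so there it is the inverse of $\kappa$. For fixed $\beta$ put
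$$\kappa_k=\pi_k^{-1}(\beta),\qquad\gamma_k=\min_{\mu\geqslant\kappa_k}\frac{\mu}{\pi_k(\mu)}.$$

{\bf Lemma 3.} {\it (i) There are weights for which $\Pi_k(\mu_1,\ldots,\mu_k)\geqslant\beta$ implies $\sum c_j\mu_j\geqslant\kappa_k$.\\
(ii) If $\beta\geqslant1/2$, there are weights for which $\Pi_k(\mu_1,\ldots,\mu_k)\geqslant\beta$ implies $\sum c_j\mu_j\geqslant\gamma_k\Pi_k(\mu_1,\ldots,\mu_k)$.\\
(iii) We have $\kappa_k\to\kappa(\beta)$ and $\gamma_k\to\gamma(\beta)$. If $\beta=1/2$, then $\gamma_2>2$.}\\

{\bf Proof.} The function $\varphi=-\log(1-\Phi)$ is convex and maps the standard normal law onto the exponential one. In terms of the arrival times of a Poisson process, $\Pi_k$ is therefore the standard Gaussian measure $G$ of the set
$$\{y\in\mathbb R^k:\;\varphi(y_1)+\ldots+\varphi(y_j)\leqslant\mu_1+\ldots+\mu_j\mbox{ for all }j\leqslant k\}.$$
These constraints are jointly convex in $y$ and $(\mu_j)$. Ehrhard (1983) proved that for convex sets $A,B$ and $\theta\in(0,1)$
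$$\Phi^{-1}(G(\theta A+(1-\theta)B))\geqslant\theta\Phi^{-1}(G(A))+(1-\theta)\Phi^{-1}(G(B)).$$
Hence $\Phi^{-1}(\Pi_k)$ is concave on $\{\mu_1>0\}$.

Fix $\mu>0$ and put $c_j=\partial_j\Pi_k(\mu,\ldots,\mu)/\pi_k'(\mu)$. The derivative $\partial_j\Pi_k$ is the probability that the event defining $\Pi_k$ fails, but holds after adding $1$ to $N_j$. These events decrease with $j$. The vector with $0$ in place $j$ and $1$ elsewhere belongs to the $j$th of them but not to the next. So the $c_j$ are weights. With $b=\sum c_j\mu_j$ and $z=\Phi^{-1}(\pi_k(\mu))$, concavity gives
$$\Phi^{-1}(\Pi_k(\mu_1,\ldots,\mu_k))-z\leqslant\frac{\pi_k'(\mu)}{\Phi'(z)}(b-\mu).\eqno(10)$$
The choice $\mu=\kappa_k$ proves (i).

For (ii) let $\mu$ attain the minimum $\gamma_k$. Since $\Phi^{-1}$ is convex on $[1/2,1)$, the left hand side of (10) is at least $(\Pi_k-\pi_k(\mu))/\Phi'(z)$. Thus
$$\Pi_k\leqslant\pi_k(\mu)+\pi_k'(\mu)(b-\mu).$$
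If $\mu>\kappa_k$, then $\pi_k'(\mu)=\pi_k(\mu)/\mu$. If $\mu=\kappa_k$, then $\pi_k'(\mu)\leqslant\pi_k(\mu)/\mu$, and $b\geqslant\mu$ by (10). In both cases $\Pi_k\leqslant b\pi_k(\mu)/\mu=b/\gamma_k$.

We have $\kappa_k\leqslant\kappa(\beta)$ and $\gamma_k\leqslant\gamma(\beta)$, so the minimizing points are bounded. By Dini's theorem $\pi_k\to\pi$ uniformly on bounded sets, which gives the limits in (iii).

Finally, $\pi_2(\mu)=1-e^{-\mu}-\mu e^{-2\mu}$ is concave on $[1,\infty)$. With $c=e^{-1}+e^{-2}>1/2$ we have $\pi_2(1)=1-c$ and $\pi_2'(1)=c$. Hence $\kappa_2>1$ for $\beta=1/2$, and
$$\pi_2(\mu)\leqslant\frac\mu2-\Big(c-\frac12\Big)(2-\mu)<\frac\mu2,\qquad1\leqslant\mu<2.$$
For $\mu\geqslant2$ the inequality $\pi_2(\mu)<\mu/2$ is obvious. So $\gamma_2>2$.\hfill$\Box$\\

\noindent{\bf Proof of Theorem 1.} We use two known results. The first goes back to Sparre Andersen and Spitzer (see Abramson et al., 2011). Groeneboom and Pyke (1983) applied representations of this kind to concave majorants of empirical distribution functions. The second follows from the limit theorems of Eicker (1979) and Jaeschke (1979).\\

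{\bf Theorem A.} {\it Let $Z_1,\ldots,Z_n$ be exchangeable and have a joint density. Consider the pairs (length, increment) of the faces of the greatest convex minorant of their partial sums. Up to order, they are distributed as the pairs (length of a cycle, sum of the $Z_i$ over this cycle) for an independent uniform random permutation of $\{1,\ldots,n\}$.}\\

{\bf Theorem B.} {\it For the uniform order statistics $U_{(1)}<\ldots<U_{(n)}$}
$$\frac1{\sqrt{2\log\log n}}\max_{1\leqslant j<n}\frac{\sqrt n\,|U_{(j)}-j/n|}{\sqrt{(j/n)(1-j/n)}}\to1\quad\mbox{\it in probability.}$$

{\it Upper estimate.} We find a point of $C$ with small entropy and then construct $Q$ whose samples lie below this point with probability at least $\beta$.

For a sample $t$ with order statistics $t_1<\ldots<t_n$ let $F$ be the least concave majorant of its empirical distribution function, and let $R_t$ be the corresponding distribution. Then
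$$nD(R_t)=\sum_{i=1}^mk_i\log\frac{k_i}{n\Delta_i},$$
where $(k_i,\Delta_i)$ are the lengths and increments of the faces of the convex minorant of the points $(j,t_j)$, $0\leqslant j\leqslant n$, with $t_0=0$.

Apply Theorem A to the first $n$ uniform spacings. It allows us to treat $k_1,\ldots,k_m$ as the cycle lengths of a random permutation and, given these, $(\Delta_1,\ldots,\Delta_m,1-t_n)$ as a Dirichlet vector with parameters $(k_1,\ldots,k_m,1)$. Fix $s\in(0,1)$ and put $v=1-s$. The function $w(x)=\Gamma(x+1)e^xx^{-x}$ increases from $w(0+)=1$, and $w(n)\leqslant e\sqrt n$. Therefore
\begin{align*}
E_0(e^{snD(R_t)}\,|\,k_1,\ldots,k_m)&=\frac{\Gamma(n+1)}{\Gamma(vn+1)}\prod_i\Big(\frac{k_i}n\Big)^{sk_i}\frac{\Gamma(vk_i)}{\Gamma(k_i)}\\
&=v^{-m}\frac{w(n)}{w(vn)}\prod_i\frac{w(vk_i)}{w(k_i)}\leqslant e\sqrt n\,v^{-m}.
\end{align*}
The number of cycles satisfies $Ev^{-m}=\prod_{i\leqslant n}(1+(1/v-1)/i)\leqslant(en)^{1/v-1}$. Hence $E_0e^{snD(R_t)}\leqslant(en)^{1/v}$, and every $C\in\mathcal M_n$ contains a point $t$ with
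$$nD(R_t)\leqslant\frac{\ell_n}s+\frac{\log(en)}{s(1-s)}.\eqno(11)$$

Fix $\mu>\kappa(\beta)$, put $b_n^2=3n^{-1}\log\log n$ and
$$\Psi(u)=\min\{\mu u,\;u+b_n\sqrt{u(1-u)},\;1\},\qquad0\leqslant u\leqslant1.$$
This is a concave distribution function with a density $\psi\leqslant\mu$. The middle expression is the smallest on an interval $[u_1,u_2]$, where $u_1$ and $1-u_2$ are of exact order $b_n^2$. On this interval $(\psi-1)^2\leqslant b_n^2/(4u(1-u))$. Thus
$$n\int_0^1(\psi-1)^2=O(\log n\log\log n).$$
Let $Q$ be obtained from $R_t$ and $\psi$ as in Lemma 1. By (11), uniformly in $C$,
$$nD(Q)\leqslant\frac\mu s\ell_n+O(\log n\log\log n).\eqno(12)$$

A sample from $Q$ can be written as $F^{-1}(\Psi^{-1}(U_i))$ with uniform $U_i$. Since $F(t_j)\geqslant j/n$ and $C$ is monotone,
$$Q^n(C)\geqslant Pr(U_{(j)}\leqslant\Psi(j/n)\mbox{ for all }j)\geqslant Pr(U_{(j)}\leqslant\mu j/n\mbox{ for all }j)-o(1),$$
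where we used Theorem B. For fixed $k$ the probability that the last inequalities hold for all $j\leqslant k$ tends to $\pi_k(\mu)\geqslant\pi(\mu)$. By the binomial Chernoff bound, the $j$th of them fails with probability at most $\exp\{-j(\mu-1)^2/(2\mu)\}$. Letting $k\to\infty$ we get $Q^n(C)\geqslant\pi(\mu)-o(1)$, which exceeds $\beta$ for large $n$.

So $K_\beta(C)$ is bounded by the right hand side of (12). Under (6), letting $s\to1$ and $\mu\to\kappa(\beta)$ gives the upper estimates in (4) and (5).\\

{\it Lower estimate.} Fix $k$, take the intervals (7) and put
$$A_n=\{\xi_1+\ldots+\xi_j\geqslant j\mbox{ for all }j\leqslant k\}.$$
By (8), $A_n\in\mathcal M_n$ for large $n$. To bound $K_\beta(A_n)$ and $R_\beta(A_n)$ from below it is enough to consider subsequences along which $Q_n^n(A_n)\geqslant\beta$ and $nD(Q_n)=O(\ell_n)$. By Lemma 2 we may assume that
$$Q_n^n(A_n)\to\Pi_k(\mu_1,\ldots,\mu_k)\geqslant\beta,\qquad nD_{(0,1/n]}(Q_n)\geqslant\Big(\sum_jc_j\mu_j+o(1)\Big)\ell_n.\eqno(13)$$
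The weights of Lemma 3(i) give $\liminf K_\beta(A_n)/\ell_n\geqslant\kappa_k$. Those of Lemma 3(ii), together with Proposition 1, give $\liminf\Lambda_\beta(A_n)/\ell_n\geqslant\gamma_k$. Letting $k\to\infty$ we see that (6) implies (4) and (5).\\

{\it Necessity of (6).} Let $r=r_n\to\infty$ be integers with $r\leqslant\frac16\log n$. Put $s_j=4^{-j}$, so that $ns_j\geqslant\sqrt n$ for $j\leqslant2r$. Let $\eta_j$ be the number of observations in $(0,s_j]$ and consider the monotone region
$$B_n=\{\eta_j\geqslant ns_j,\;j=1,\ldots,r\}.$$
By the Berry-Esseen theorem each of these $r$ events has null probability $1/2+O(n^{-1/4})$. Decreasing events are positively correlated under a product measure (Harris, 1960), so $P_0^n(B_n)\geqslant e^{-r}$ for large $n$. We claim that
$$nD(Q_n)\leqslant r^2\;\mbox{ and }\;nD_{(1/n,1)}(Q_n)\leqslant\frac{r\log r}{200}\quad\mbox{imply}\quad Q_n^n(B_n)\to0.\eqno(14)$$

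For $I_i=(s_{i+1},s_i]$ put $\delta_i=\sqrt n\,|Q_n(I_i)^{1/2}-P_0(I_i)^{1/2}|$. Since $(\sqrt g-1)^2\leqslant g\log g-g+1$, we have $\delta_i^2\leqslant nD_{I_i}(Q_n)$. Hence
$$\sum_{i\geqslant1}\delta_i^2\leqslant r^2,\qquad\sum_{i=1}^{2r}\delta_i^2\leqslant\frac{r\log r}{200}.$$
Moreover, $n|Q_n(I_i)-P_0(I_i)|\leqslant2\delta_i\sqrt{ns_i}+\delta_i^2$. So for $j\leqslant2r$
$$z_j:=\frac{n|Q_n((0,s_j])-s_j|}{\sqrt{ns_j}}\leqslant2\sum_{l\geqslant0}2^{-l}\delta_{j+l}+r^2n^{-1/4}.$$
In particular, $Q_n((0,s_j])/s_j\to1$ uniformly in $j\leqslant2r$. Sum over $j\leqslant r$, using the Cauchy-Schwarz inequality for each $l\leqslant r$ and the bound $\delta_{j+l}\leqslant r$ for $l>r$. For large $n$ this gives
$$\sum_{j\leqslant r}z_j\leqslant4r\sqrt{(\log r)/200}+o(1)\leqslant0.3\,r\sqrt{\log r}.$$
Thus $z_j\leqslant0.6\sqrt{\log r}$ for at least $r/2$ indices $j\leqslant r$. Put $d=\lceil\log_2r\rceil$ and choose among them a set $J$ of at least $r/(2d)$ indices with mutual distances at least $d$.

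Let $Z_j=\eta_j-nQ_n((0,s_j])$. Chebyshev's inequality gives $Q_n^n(Z_{j+d}>\sqrt{ns_j})\leqslant2/r^2$. Hence, outside an event of probability at most $2/r$, on $B_n$ we have
$$Z_j-Z_{j+d}\geqslant-(z_j+1)\sqrt{ns_j},\qquad j\in J.\eqno(15)$$
The left hand sides are centered counts of the disjoint intervals $(s_{j+d},s_j]$, with variances at least $ns_j/2$. By the Berry-Esseen theorem, for large $n$ each event in (15) has probability at most
$$\Phi(\sqrt{\log r})+O(n^{-1/4})\leqslant1-r^{-2/3}.$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all these events hold is at most the product of their probabilities. Thus $Q_n^n(B_n)\leqslant2/r+\exp\{-r^{1/3}/(2d)\}\to0$, which proves (14).

If (6) fails, pass to a subsequence on which $\ell_n/(\log n\log\log n)\to\omega\in[0,\infty)$ and take
$$r=\Big\lfloor\min\Big\{\frac16\log n,\;\frac{\ell_n}{\sqrt{\log\ell_n}}\Big\}\Big\rfloor.$$
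Then $r=o(\ell_n)$, $r^2/\ell_n\to\infty$ and $(r\log r)/\ell_n\to1/(6\omega)\in(0,\infty]$. Construct $A_n$ with $\ell_n-r$ in place of $\ell_n$. By Harris' inequality $A_n\cap B_n\in\mathcal M_n$.

Suppose $Q_n^n(A_n\cap B_n)\geqslant\beta$ and $nD(Q_n)=O(\ell_n)$. Then (13) holds along a subsequence, and (14) shows that $(1/n,1)$ contributes at least $(r\log r)/200$ more to $nD(Q_n)$. Arguing as before, we find that on our subsequence the lower limits in (4) and (5) are at least $\kappa(\beta)+1/(1200\omega)$ and $\gamma(\beta)+1/(1200\omega)$. This proves necessity, and the case $\omega=0$ proves the last assertion.\hfill$\Box$\\

\noindent{\bf Proof of Theorem 2.} For Poisson variables with a common mean $\mu$ put
$$f(\mu)=\sup Pr\Big(\sum_{j\leqslant k}y_j(N_j-1)<0\Big),\eqno(16)$$
where the supremum is over all $k$ and all $y_1\geqslant\ldots\geqslant y_k\geqslant0$. This function is nonincreasing.\\

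{\it Upper estimates.} By Lemma 4 in the Appendix, both upper estimates follow once we show that
$$\mu_0>1\;\mbox{ and }\;f(\mu_0)<1-\beta\quad\mbox{imply}\quad\limsup_{n\to\infty}\frac1{\ell_n}\sup_{C\in\mathcal S_n}K_\beta(C)\leqslant\mu_0.\eqno(17)$$
To avoid the logarithmic term in (12), we dominate only finitely many order statistics and control the rest of the sum through its mean.

Fix $s\in(0,1)$, $\mu>\mu_0$ and a large integer $k$. Let $n>2\mu k$ and $C=\{\sum h(X_i)\geqslant z\}\in\mathcal S_n$. Given the $k$ smallest order statistics $t=(t_1,\ldots,t_k)$, the other observations form a sample from the uniform distribution $P_t$ on $(t_k,1)$. Let $p(t)$ be the conditional probability of $C$ and put
$$G(t)=\sum_{j\leqslant k}\log\frac k{nt_j}+(n-k)\log\frac{n-k}{n(1-t_k)}.$$
The density of $t$ is at most $n^k(1-t_k)^{n-k}$. Substituting $u_j=nt_j$ we obtain
$$E_0e^{sG}\leqslant k^{sk}\int_{0<u_1<\ldots<u_k}(u_1\cdots u_k)^{-s}e^{-(1-s)u_k/2}du=:e^c<\infty,$$
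where $c$ depends only on $k$ and $s$. As $E_0p\geqslant e^{-\ell_n}$, we can fix $t$ with $p(t)\geqslant e^{sG(t)-\ell_n-c}$. Since $p(t)\leqslant1$, this gives $G(t)-\log p(t)\leqslant(\ell_n+c)/s$.

Let $R_0$ be the one-dimensional marginal of $P_t^{n-k}$ conditioned on $C$. As in Csisz\'ar (1984), superadditivity of the Kullback-Leibler distance from a product measure yields $(n-k)D(R_0||P_t)\leqslant-\log p(t)$. Under the conditional law the $n-k$ summands are at most $h(t_k)$ and their sum is bounded from below. So $h$ is bounded $R_0$-a.s., and
$$\sum_{j\leqslant k}h(t_j)+(n-k)\int h\,dR_0\geqslant z.\eqno(18)$$
Let $R_j$ be uniform on $(0,t_j)$ and put $R=(R_1+\ldots+R_k+(n-k)R_0)/n$. Splitting $(0,1)$ at $t_k$ and using convexity of $D$ we get
$$nD(R)\leqslant G(t)+(n-k)D(R_0||P_t)\leqslant\frac{\ell_n+c}s.\eqno(19)$$

Let $F$ be the distribution function of $R$. Then $F(t_j)\geqslant j/n$ for $j\leqslant k$, and $F(t_k)=k/n$. Define $H=h(t_j)$ on $((j-1)/n,j/n]$ for $j\leqslant k$, and $H=h\circ F^{-1}$ on $(k/n,1)$. This function is bounded and nonincreasing, $H\leqslant h\circ F^{-1}$, and $n\int H\geqslant z$ by (18). Put $u_*=1-(\mu-1)k/n$, $I=(0,k/n]$, $J=(u_*,1)$ and
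$$H_1=(H-h(t_k))_+,\qquad H_2=\max\{\min\{H,h(t_k)\},H(u_*)\}.$$
Then $H\leqslant H_1+H_2$, with equality outside $J$.

Let $m$ and $\sigma^2$ be the mean and variance of $H_2$ under $P_0$. Define
$$v=\frac{k^{1/4}(H_2-m)}{\sigma\sqrt n},$$
with $v=0$ if $\sigma=0$. The function $H_2$ equals its maximum on $I$ and its minimum on $J$. Hence $(H_2-m)^2\leqslant\sigma^2/\min\{P_0(I),P_0(J)\}$ and
$$|v|\leqslant\delta:=k^{-1/4}\max\{1,(\mu-1)^{-1/2}\}.$$
Take $k$ so large that $\mu(1-\delta)\geqslant\mu_0$ and $f(\mu_0)+2/\sqrt k<1-\beta$.

For a sample $W_1,\ldots,W_n$ with density $1+v$, the sum $\sum H_2(W_i)$ has mean $nm+k^{1/4}\sigma\sqrt n$ and variance at most $2n\sigma^2$. So
$$Pr\Big(\sum_iH_2(W_i)<nm\Big)\leqslant\frac2{\sqrt k}.\eqno(20)$$
Let $\psi$ be obtained from $1+v$ by removing all the mass of $J$ and spreading it uniformly over $I$. This increases $H_2(W_i)$ stochastically, so (20) remains true when the $W_i$ have density $\psi$, which we now assume.

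On $I$ the density $\psi$ equals a constant $\mu'\in[\mu(1-\delta),\mu(1+\delta)]$. The counts of the intervals $((j-1)/n,j/n]$, $j\leqslant k$, are within $O(1/n)$ in total variation of independent Poisson variables with mean $\mu'\geqslant\mu_0$. Taking $y_j=h(t_j)-h(t_k)$ in (16) we get
$$Pr\Big(\sum_iH_1(W_i)<n\int H_1\Big)\leqslant f(\mu_0)+O(1/n).\eqno(21)$$
No $W_i$ falls into $J$. So outside the events in (20) and (21)
$$\sum_ih(F^{-1}(W_i))\geqslant\sum_i(H_1+H_2)(W_i)\geqslant n\int H\geqslant z.$$
Thus the distribution $Q$ of $F^{-1}(W_1)$ satisfies $Q^n(C)\geqslant\beta$ for large $n$, uniformly in $C$. Moreover, $\psi\leqslant\mu(1+\delta)$ and $n\int(\psi-1)^2\leqslant\sqrt k+5\mu^2k$. Lemma 1 and (19) give
$$nD(Q)\leqslant\frac{\mu(1+\delta)}s\ell_n+O(1).$$
Letting $k\to\infty$, $\mu\to\mu_0$ and $s\to1$ proves (17).\\

{\it Lower estimates in (ii).} Put $\mu=\nu(\beta)$. Then $\mu>3$, because $e^3-3<20$. Let
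$$\varepsilon=1-\beta,\qquad\rho=\mu e^{-\mu},\qquad A=1-e^{-\mu},\qquad S=\sum_{j\leqslant k}\rho^{j-1}.$$
Use the weights $c_j=\rho^{j-1}/S$ in (7), and take $h=\sum_j(n+1)^{-j}{\bf 1}_{T_j}$ and $z=\sum_j(n+1)^{-j}$. The corresponding region $C_n$ is the event that $(\xi_1,\ldots,\xi_k)$ is lexicographically not smaller than $(1,\ldots,1)$. By (8) it belongs to $\mathcal S_n$ for large $n$.

Let $Q_n^n(C_n)\geqslant\beta$ and $nD(Q_n)=O(\ell_n)$. Along the subsequence from Lemma 2, $Q_n^n(C_n)\to1-p_1$, where
$$p_{k+1}=0,\qquad p_j=e^{-\mu_j}(1+\mu_jp_{j+1}),\quad j\leqslant k.$$
Put $w_j=\sqrt{p_j/\varepsilon}$, so that $w_1\leqslant1$. Lemma 5 in the Appendix gives
$$w_j-1\geqslant\rho(w_{j+1}-1)-\frac A2(\mu_j-\mu).$$
Multiply by $\rho^{j-1}$ and sum over $j$. With $b=\sum c_j\mu_j$ we obtain $w_1-1\geqslant-\rho^k-AS(b-\mu)/2$. As $1\leqslant2/(AS)\leqslant3$,
$$b\geqslant\mu+(1-w_1)-3\rho^k\geqslant\mu-3\rho^k.$$
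Since $3\mu+1\leqslant e^\mu$, we have $2\varepsilon\mu\leqslant\beta$. Hence
$$1-p_1\leqslant\beta+2\varepsilon(1-w_1)\leqslant\frac\beta\mu(\mu+1-w_1),$$
and so $b/(1-p_1)\geqslant(\mu-3\rho^k)/\beta$. By Lemma 2 and Proposition 1 the lower limits in (ii) are at least $\mu-3\rho^k$ and $(\mu-3\rho^k)/\beta$. It remains to let $k\to\infty$.\hfill$\Box$\\

\noindent{\bf Proof of Theorem 3.} Take $k=2$, $\beta=1/2$ and the weights of Lemma 3(ii). For an irrational $\delta\in(0,1/3)$ put $y_1=1-\delta$ and $y_2=2\delta$. Then $y_1N_1+y_2N_2$ never equals $1$, and
$$b_\delta:=Pr(y_1N_1+y_2N_2>1)\leqslant\Pi_2(\mu_1,\mu_2)+Pr(2\delta N_2>1)\leqslant\Pi_2(\mu_1,\mu_2)+2\delta\mu_2.$$
We can fix $\delta$ so small that for all $\mu_1,\mu_2$
$$b_\delta\geqslant1/2\quad\mbox{implies}\quad c_1\mu_1+c_2\mu_2\geqslant(2+\delta)b_\delta.\eqno(22)$$
Otherwise, letting $\delta\to0$ and using compactness, we would find a point with $\Pi_2\geqslant1/2$ and $c_1\mu_1+c_2\mu_2\leqslant2\Pi_2$. This is impossible since $\gamma_2>2$.

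Put $\ell_n=n\sqrt{\vartheta_n}$ and $u_n=nx_n\vartheta_n$. Then $\log n=o(u_n)$ and $u_n=o(\ell_n)$. With the intervals (7) define the nonincreasing functions
$$g_n=e^{y_1u_n}{\bf 1}_{T_1}+e^{y_2u_n}{\bf 1}_{T_2}.$$
Starting from a large $n_1$, choose $n_1<n_2<\ldots$ so that
$$1+\sum_{l<i}\sup g_{n_l}\leqslant\vartheta_{n_i}^{-1/16},\qquad\ell_{n_{i+1}}\geqslant i\,\ell_{n_i}.$$
For every $q<\infty$ we have $\|g_n\|_q\leqslant\exp\{u_n-c_2\ell_n/q\}\leqslant n^{-2}$ for large $n$. So ${\bf 1}_{(0,1/2)}+\sum_ig_{n_i}$ belongs to every $L_q(0,1)$. Let $a$ be this function, centered and scaled so that (1) holds.

Now let $n=n_i$, $i\to\infty$, and suppose $nD(Q_n)=O(\ell_n)$. Let $S_i$ be the interval on which $g_{n_{i+1}}>0$. All later terms of the series vanish outside $S_i$. From (9) with $\lambda=c_2\ell_{n_{i+1}}$ we get $nQ_n(S_i)\to0$. On $T_j\setminus S_i$ we have
$$\log(1+\vartheta_na)=y_ju_n+O(\log n).$$
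On $(\tau_2,1)$ we have $|a|=O(\vartheta_n^{-1/16})$, and hence
$$\log(1+\vartheta_na)=\vartheta_na+O(\vartheta_n^{15/8})=\vartheta_na+o(u_n/n).$$
Put $\bar a=a{\bf 1}_{(\tau_2,1)}$. By (1), $|\int\bar a|\leqslant\sqrt{\tau_2}\leqslant n^{-1/2}$. Pinsker's inequality then gives $\int\bar a\,dQ_n=O(\vartheta_n^{3/16})=o(x_n)$. The standard deviation of $\sum_l\bar a(X_l)$ is $O(\sqrt n\vartheta_n^{-1/16})=o(nx_n)$. Finally, $e_{0n}\sim-\vartheta_n^2/2$ and $\sigma_{0n}\sim\vartheta_n$ by Proposition 1 of Inglot (2020). Altogether, under $Q_n^n$,
$$\frac{V_n}{\sqrt nx_n}=y_1\xi_1+y_2\xi_2+o_P(1).\eqno(23)$$
Along the subsequence from Lemma 2 we therefore have $Q_n^n(C_n)\to b_\delta$. Now (22) and Proposition 1 yield
$$\liminf_{i\to\infty}\frac{\Lambda_{1/2}(C_{n_i})}{\ell_{n_i}}\geqslant2+\delta.$$

The relation (23) holds also under $P_0^n$ conditioned on $\xi_1=\xi_2=1$. Indeed, the two special observations avoid $S_i$ with probability tending to $1$, and the others are i.i.d.\ uniform on $(\tau_2,1)$. Since $y_1+y_2>1$, (8) gives $-\log P_0^n(C_n)\leqslant\ell_n$ for $n=n_i$ and large $i$. This completes the proof.\hfill$\Box$\\

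\noindent{\bf Appendix. Two elementary inequalities}\\

{\bf Lemma 4.} {\it The function (16) satisfies $f(\mu)\leqslant1-\pi(\mu)$ for $\mu>1$, and $f(\mu)\leqslant1/(e^\mu-\mu)$ for $\mu\geqslant3$.}\\

{\bf Proof.} Put $\zeta=1-\pi(\mu)$. The walk $\sum_{i\leqslant j}(N_i-1)$ moves down only by unit steps, so it ever reaches $-l$ with probability $\zeta^l$. Summation by parts gives
$$Pr\Big(\sum_jy_j(N_j-1)<-(l-1)y\Big)\leqslant\zeta^l,\qquad y\geqslant y_1,\;l=1,2,\ldots\eqno(24)$$
The case $l=1$ is the first assertion.

We prove the second by induction on $k$, the empty sum being trivial. Let $W=\sum_{j\geqslant2}y_j(N_j-1)$ and $s=\sum_{j\geqslant2}y_j$. Conditioning on $N_1$ shows that the probability in (16) equals
$$e^{-\mu}\big(1+\mu Pr(W<0)+\Sigma-Pr(W\geqslant y_1)\big),\qquad\Sigma=\sum_{l\geqslant2}\frac{\mu^l}{l!}Pr(W<-(l-1)y_1).$$
Since $e^{-\mu}(1+\mu/(e^\mu-\mu))=1/(e^\mu-\mu)$, it is enough to show that $\Sigma\leqslant Pr(W\geqslant y_1)$.

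If $s\leqslant y_1$, then $\Sigma=0$ because $W\geqslant-s$. Let $s>y_1$. We have $\mu\zeta<1$ and $\mu\zeta e^{-\mu\zeta}=\mu e^{-\mu}\leqslant3e^{-3}$, so $\mu\zeta<1/2$. By (24), $\Sigma\leqslant e^{\mu\zeta}-1-\mu\zeta<1/4$. On the other hand, $EW=(\mu-1)s$ and Var\,$W\leqslant\mu s^2$. Cantelli's inequality gives
$$Pr(W\geqslant y_1)\geqslant Pr(W\geqslant s)\geqslant\frac{(\mu-2)^2}{(\mu-2)^2+\mu}\geqslant\frac14,$$
as required.\hfill$\Box$\\

{\bf Lemma 5.} {\it Let $\mu\geqslant3$, $\varepsilon=1/(e^\mu-\mu)$, $\rho=\mu e^{-\mu}$ and $A=1-e^{-\mu}$. Then for all $m\geqslant0$ and $p\in[0,1]$}
$$\sqrt{e^{-m}(1+mp)/\varepsilon}-1\geqslant\rho\big(\sqrt{p/\varepsilon}-1\big)-\frac A2(m-\mu).$$

{\bf Proof.} Put $w=\sqrt{p/\varepsilon}$, $d=(m-\mu)/2$, $u=m/\mu$ and $B=1-\rho-Ad$. The assertion reads
$$T:=e^{-d}\sqrt{1-\rho+\rho uw^2}-\rho w\geqslant B.$$
Note that $\rho<0.15$, $A>0.95$, $A\geqslant1-\rho$ and $\rho w\leqslant\mu e^{-\mu/2}<0.67$.

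If $m\leqslant1/4$, then $d\leqslant-11/8$ and $T\geqslant0.92e^{-d}-0.67\geqslant1-d\geqslant B$.

If $d\geqslant1$, then $u\geqslant(\mu+2)/\mu\geqslant e^2\rho$, because $\mu^2e^{2-\mu}\leqslant4$. Hence
$$T\geqslant\rho w(e^{1-d}-1)\geqslant-A(d-1)\geqslant B.$$

Finally, let $m>1/4$ and $d<1$. By the Cauchy-Schwarz inequality
$$(B+\rho w)^2\leqslant(1-\rho+\rho uw^2)\Big(\frac{B^2}{1-\rho}+\frac\rho u\Big).$$
It suffices to show that the last factor is at most $e^{-2d}$. A direct calculation shows that it equals $1-2d+\theta d^2$, where
$$\theta=\frac{A^2}{1-\rho}+\frac{4e^{-\mu}}m,\qquad\frac{A^2}{1-\rho}=1+\frac{(\mu-2)e^{-\mu}+e^{-2\mu}}{1-\rho}<1.062.$$
The function $(e^{-2d}-1+2d)/d^2$ is decreasing, with the values $2$ at $d=0$ and $1+e^{-2}>1.135$ at $d=1$. For $d\leqslant0$ we have $\theta<1.062+16e^{-3}<2$. For $0<d<1$ we have $m>3$, so $\theta<1.062+4e^{-3}/3<1.13$. In both cases $1-2d+\theta d^2\leqslant e^{-2d}$.\hfill$\Box$\\

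\noindent{\bf References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abramson, J., Pitman, J., Ross, N. and Uribe Bravo, G. (2011). Convex minorants of random walks and L\'evy processes. {\it Electron. Commun. Probab.} {\bf 16}, 423--434.
\item Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. {\it Adv. Math.} {\bf 299}, 396--450.
\item Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. {\it Ann. Probab.} {\bf 12}, 768--793.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} {\bf 53}, 281--301.
\item Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. {\it Ann. Statist.} {\bf 7}, 116--138.
\item Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. {\it Geom. Funct. Anal.} {\bf 28}, 1548--1596.
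\item Groeneboom, P., Oosterhoff, J. and Ruymgaart, F. H. (1979). Large deviation theorems for empirical probability measures. {\it Ann. Probab.} {\bf 7}, 553--586.
\item Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. {\it Ann. Probab.} {\bf 11}, 328--345.
\item Hahn, M. G. and Klass, M. J. (1997). Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. {\it Ann. Probab.} {\bf 25}, 1451--1470.
\item Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. {\it Proc. Cambridge Philos. Soc.} {\bf 56}, 13--20.
\item Inglot, T. (2020). Moderate deviation theorem for the Neyman-Pearson statistic in testing uniformity. arXiv:2003.11771.
\item Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. {\it Ann. Statist.} {\bf 7}, 108--115.
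\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. {\it Ann. Statist.} {\bf 11}, 286--295.
\item Mogulskii, A. A. (1996). A probability inequality for obtaining lower bounds in the large deviation principle. {\it Siberian Math. J.} {\bf 37}, 782--787.
\end{list}}

\end{document}
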